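# Strict descent, Hölder stability and the geometry of the parameter space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $F$ be a closed multifunction from a complete metric space into a space $P$. Klatte, Kruger and Kummer noted that a strict descent condition on the graph is necessary for the Aubin property of $F^{-1}$ with exponent $q$. They proved sufficiency under extra hypotheses on $F$ or on the descent steps. We remove these hypotheses when $P$ is a reflexive Banach space with Kadec–Klee norm or, more generally, a complete length space with a dense compactness property for best approximation. The condition then gives the exact modulus, and it has to be tested only for a residual set of right-hand sides. The underlying solvability theorem characterizes the admissible spaces $P$ among all Banach spaces and among all separable complete length spaces. For $0<q<1$, the local criterion alone characterizes the reflexive Kadec–Klee spaces among Banach spaces. For calmness, the criterion fails in every infinite dimensional Banach space.

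**Key words.** Generalized equations, Hölder stability, Aubin property, descent conditions, variational principles, nearest points.

**Mathematics Subject Classification.** 49J53, 49K40, 90C31, 46B20.

## 1 Introduction

Our standing assumption is that
$$X \text{ is a complete metric space and } P \text{ is a complete length space.}\tag{1.1}$$
In particular, $P$ may be any real Banach space. We consider inclusions $p\in F(x)$, where $F:X\rightrightarrows P$ has a nonempty closed graph, and put $S=F^{-1}$ and $G=\operatorname{gph}S$.

Let $q>0$. The mapping $S$ has the *Aubin property* $[q]$ with *rank* $L>0$ at $(\bar p,\bar x)\in G$ if, for some $\varepsilon,\delta>0$,
$$S(\pi)\cap B(x,Ld(p,\pi)^q)\neq\emptyset\qquad\text{for all } p,\pi\in B(\bar p,\delta),\ x\in S(p)\cap B(\bar x,\varepsilon).$$
We call $\pi$ the *target*. For $0<\lambda<1/L$, this property implies the *strict descent condition*
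$$\begin{gathered}\text{for all }(p,x)\in G\cap[B(\bar p,\delta)\times B(\bar x,\varepsilon)]\text{ and }\pi\in B(\bar p,\delta)\setminus\{p\},\\ \text{some }(p',x')\in G\text{ satisfies }\ d(p',\pi)^q+\lambda d(x',x)<d(p,\pi)^q .\end{gathered}\tag{1.2}$$

This is condition (3.2) of Klatte, Kruger and Kummer [15]. Their characterizations of stability give the converse under any one of three additions:

- $F$ is strongly closed, that is, the residuals $f_\pi(x)=\operatorname{dist}(\pi,F(x))$ are l.s.c. in $x$ and are attained when finite;
- $P$ is normed and the steps $p'$ stay on a segment ending at $\pi$ ([15, Theorem 5.1], following [17]);
- each step reduces $d(p,\pi)$ by a fixed factor ([15, Theorem 5.7]).

The other general primal criteria known to us also strengthen (1.2). Ioffe's criterion replaces $d(x',x)$ by $\max\{d(x',x),\alpha d(p',p)\}$ with a fixed $\alpha>0$; see [13, Theorem 2.47], [14, Theorem 7], [6], [7, Theorem 3.1] and, for an early use of this metric, [8]. Another approach replaces $f_\pi$ by its l.s.c. envelope [9, 13]. These additions deal with the same difficulty. Condition (1.2) puts no cost on the movement of $p$, so the $p$-components of a descent sequence need not accumulate.

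Our aim is to find the spaces $P$ for which nothing has to be added. We use a property (K) of $P$ alone (Definition 1). It holds in reflexive Kadec–Klee spaces, hence in Hilbert spaces and in $L^r$ for $1<r<\infty$. It also holds in the Wasserstein spaces over $\mathbb R^n$ of order $1<r<\infty$. We prove the following.

1. Under (K), condition (1.2) characterizes the Aubin property $[q]$ and its exact modulus, for every closed $F$ and every $q>0$. A residual set of targets suffices (Theorem 3.3). This follows from a nonlocal solvability theorem (Theorem 3.1).
2. If $P$ is a Banach space or is separable, the solvability theorem holds *if and only if* $P$ has (K). For Banach spaces this means reflexive and Kadec–Klee (Theorem 4.2).
3. If $P$ is a Banach space and $0<q<1$, the same geometry is necessary even for the local criterion. For $q\ge1$ we show only that reflexivity is necessary (Theorem 4.3).

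The earlier criteria treat one target at a time and apply in more general spaces. Section 4 shows that neither feature can be retained for (1.2).

The link with geometry comes from nearest points. By the theorem of Lau [18] and Konjagin [16], a Banach space is reflexive and Kadec–Klee exactly when each nonempty closed set contains nearest points to a dense set of points; see also [3]. Generic minimization of perturbed distance functions on Banach spaces is studied in [2, 12], and nearest points in geodesic spaces in [11]. The use of nearest points for solving equations goes back to Pokhozhaev's work on operators with closed range; see [5]. Here the range of $F$ need not be closed, and $X$ has no geometry beyond completeness. We therefore alternate perturbations of the target with steps of Ekeland's construction [10].

Section 2 develops the resulting convergence principle. Section 3 applies it to solvability, stability and an iteration scheme. Section 4 contains the converse statements.

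**Notation.** Closed and open balls are denoted by $B$ and $B^\circ$, and $\inf\emptyset=\infty$. The length property is used only in the form
$$\operatorname{dist}(b,B(a,t))=(d(a,b)-t)^+\qquad(a,b\in P,\ t\ge0).\tag{1.3}$$
The same formula holds for $B^\circ(a,t)$ if $t>0$.

A set is *$\varepsilon$-small* if finitely many closed $\varepsilon$-balls cover it. If none of the sets $Q_1,Q_2,\dots$ is $\varepsilon$-small, one can successively pick $a_n\in Q_n$ with mutual distances $>\varepsilon$.

A subset $D$ of an open set $W\subset P$ is *thick* in $W$ if $D\cap V$ is nonmeagre for each nonempty open $V\subset W$. Residual subsets of $W$ are thick.

A norm is *Kadec–Klee* if, for sequences, $z_n\rightharpoonup z$ and $\|z_n\|\to\|z\|$ imply $z_n\to z$.

Throughout, $\mu$ is an increasing homeomorphism of $[0,\infty)$, and $\mu(\infty)=\infty$. The main case is $\mu(t)=t^q/\lambda$.

## 2 A principle of convergence for generic targets

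### 2.1 Compactness of minimizing sequences

**Definition 1.** Let $\emptyset\ne A\subset P$. We call $\pi\in P$ a *compactness point* of $A$ if every sequence $a_n\in A$ with $d(\pi,a_n)\to\operatorname{dist}(\pi,A)$ has a subsequence converging in $P$. The space $P$ has *property* (K) if the compactness points of each nonempty $A\subset P$ are dense in $P$.

Let $O_\varepsilon(A)$ be the set of all $\pi$ such that $A\cap B(\pi,\operatorname{dist}(\pi,A)+\eta)$ is $\varepsilon$-small for some $\eta>0$.

**Lemma 2.1.** *The sets $O_\varepsilon(A)$ are open, and $\bigcap_nO_{1/n}(A)$ is the set of compactness points of $A$. Under (K), this set is therefore residual.*

*Proof.* If $\eta$ works for $\pi$, then $\eta/3$ works for all points of $B(\pi,\eta/3)$. At a point of the intersection, every minimizing sequence is totally bounded. At a point outside $O_\varepsilon(A)$, some minimizing sequence has mutual distances $>\varepsilon$. □

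Part (i) of the next lemma is essentially Lau's theorem; we recall the argument of [3]. Part (ii) uses the standard lifting of measures to random variables. Wasserstein spaces over $\mathbb R^n$ are complete separable length spaces [1, Chapter 7].

**Lemma 2.2.** *Property (K) holds in*

*(i) every reflexive Banach space with Kadec–Klee norm;*

*(ii) the space of probability measures on $\mathbb R^n$ with finite $r$-th moment, equipped with the Wasserstein distance $W_r$, for $1<r<\infty$.*

*Proof.* (i) A continuous function on a reflexive space has Fréchet subgradients at a dense set of points [4]. Let $\varphi$ be a Fréchet subgradient of $\operatorname{dist}(\cdot,A)$ at $\pi$, so that $\|\varphi\|\le1$. Put $s=\operatorname{dist}(\pi,A)$ and let $(a_n)$ be minimizing. Given $\eta>0$, there is $t\in(0,1)$ such that, for all $n$,
$$t\varphi(a_n-\pi)-t\eta\le\operatorname{dist}(\pi+t(a_n-\pi),A)-s\le(1-t)\|a_n-\pi\|-s.$$
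Hence $\liminf\varphi(\pi-a_n)\ge s$. A subsequence of $\pi-a_n$ converges weakly to some $v$, and $s\le\varphi(v)\le\|v\|\le s$. By the Kadec–Klee property, it converges in norm.

(ii) The space $E=L^r((0,1);\mathbb R^n)$ is uniformly convex, so it has (K). The map $\Lambda:E\to P$ sending $Y$ to its law is onto and nonexpansive. Moreover,
$$\operatorname{dist}(Y,\Lambda^{-1}(\nu))=W_r(\Lambda Y,\nu).$$
For simple $Y$, this follows by realizing the conditional laws of an optimal plan on the level sets of $Y$. It extends to all $Y$ because both sides are nonexpansive in $Y$.

Thus minimizing sequences for $\Lambda Y$ in $A$ lift to minimizing sequences for $Y$ in $\Lambda^{-1}(A)$. So $\Lambda$ maps compactness points of $\Lambda^{-1}(A)$ to compactness points of $A$. It also maps dense sets to dense sets. □

### 2.2 Shrinking sets of approximate minimizers

For $\pi\in P$, $u\in X$ and $\delta>0$, define
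$$g_{\pi,u}(p,x)=\mu(d(p,\pi))+d(x,u),\qquad h(\pi,u)=\inf_G g_{\pi,u},$$
$$M(\pi,u,\delta)=\{z\in G\mid g_{\pi,u}(z)<h(\pi,u)+\delta\}.$$
We call the nonempty set $M(\pi,u,\delta)$ a *slice*.

Every $(p,x)\in G$ satisfies $h(\pi,x)\le\mu(d(p,\pi))$. We call $(p,x)$ *terminal for $\pi$* if equality holds. This means that no $(p',x')\in G$ satisfies
$$\mu(d(p',\pi))+d(x',x)<\mu(d(p,\pi)).\tag{2.1}$$

**Lemma 2.3.** *The function $h$ is continuous. Given $\pi,u,\delta$, there is an open neighborhood $V$ of $\pi$ such that $M(\pi',u,\delta/2)\subset M(\pi'',u,\delta)$ for all $\pi',\pi''\in V$.*

*Proof.* On $B(\pi,1)$, the function $h(\cdot,u)$ is bounded by some $c$. Hence all slices $M(\pi',u,\delta)$ with $\pi'\in B(\pi,1)$ lie in
$$G_0=\{(p,x)\in G\mid d(p,\pi)\le1+\mu^{-1}(c+\delta)\},$$
and $h(\pi',u)=\inf_{G_0}g_{\pi',u}$ for these $\pi'$.

Since $\mu$ is uniformly continuous on bounded intervals, $g_{\pi',u}\to g_{\pi,u}$ uniformly on $G_0$ as $\pi'\to\pi$. So $h$ is continuous in $\pi$. It is also nonexpansive in $u$, hence jointly continuous.

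Choose $V\subset B(\pi,1)$ such that $|g_{\pi',u}-g_{\pi'',u}|\le\delta/4$ on $G_0$ for $\pi',\pi''\in V$. The infima then also differ by at most $\delta/4$, and the inclusion follows. □

The next lemma is the basic step in the usual proof of Ekeland's principle. It shrinks a slice in $X$ by moving $u$.

**Lemma 2.4.** *Given $M=M(\pi,u,\delta)$ and $\varepsilon>0$, there are $u'\in X$ and $\delta'\in(0,\varepsilon)$ with $M(\pi,u',\delta')\subset M\cap[P\times B(u',\varepsilon)]$.*

*Proof.* Choose $(p',u')\in M$ with
$$\mu(d(p',\pi))<\inf_{(p,x)\in M}\mu(d(p,\pi))+\varepsilon/2.$$
Then choose $\delta'\in(0,\varepsilon/2)$ with $g_{\pi,u}(p',u')+\delta'<h(\pi,u)+\delta$. Each $(p,x)\in M(\pi,u',\delta')$ satisfies
$$\mu(d(p,\pi))+d(x,u')<\mu(d(p',\pi))+\delta'.$$
Adding $d(u',u)$ shows that $(p,x)\in M$. The same inequality and the choice of $(p',u')$ now give $d(x,u')<\varepsilon$. □

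The essential step is to shrink a slice in $P$ by moving $\pi$.

**Lemma 2.5.** *Let $P$ have (K). Let $u\in X$, $\varepsilon>0$, and let $V\subset P$ be nonempty and open. Then there are $\pi\in V$ and $\delta>0$ such that the projection of $M(\pi,u,\delta)$ to $P$ is $3\varepsilon$-small.*

*Proof.* Put $H=h(\cdot,u)$. After decreasing $\varepsilon$, we have $B(\pi_0,4\varepsilon)\subset V$ for some $\pi_0$.

*Case 1: $H\ge H(\pi_0)$ on $B(\pi_0,\varepsilon)$.* Let $T=\max\{\varepsilon,\mu^{-1}(H(\pi_0)+1)\}$. Choose $\delta\in(0,1]$ with $\mu(t)-\mu(t-\varepsilon)\ge\delta$ for $t\in[\varepsilon,T]$.

Suppose that $(p,x)\in M(\pi_0,u,\delta)$ and $t=d(p,\pi_0)\ge\varepsilon$. Then $t\le T$, and (1.3) gives the contradiction
$$\inf_{B(\pi_0,\varepsilon)}H\le\mu(t-\varepsilon)+d(x,u)\le g_{\pi_0,u}(p,x)-\delta<H(\pi_0).$$
So the projection lies in $B(\pi_0,\varepsilon)$, and $\pi=\pi_0$ will do.

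*Case 2: $H(\pi_*)<c<H(\pi_0)$ for some $\pi_*\in B(\pi_0,\varepsilon)$ and some $c$.* Let $I$ be the set of all $z=(p_z,x_z)\in G$ with $d(x_z,u)<c$. For $z\in I$ put
$$r_z=\mu^{-1}(c-d(x_z,u))\in(0,\mu^{-1}(c)].$$
For $z\in G$ and $\pi\in P$ we have
$$g_{\pi,u}(z)<c\iff z\in I\ \text{ and }\ d(\pi,p_z)<r_z.\tag{2.2}$$
Thus $\Omega=\{H<c\}$ is the union of the balls $B^\circ(p_z,r_z)$, $z\in I$.

Only finitely many of the classes $I_j=\{z\in I\mid j\varepsilon<r_z\le(j+1)\varepsilon\}$, $j\ge0$, are nonempty. For these, put
$$A_j=\bigcup_{z\in I_j}B(p_z,r_z-j\varepsilon).$$
All balls in this union have radius at most $\varepsilon$. By Lemma 2.1 and continuity of $H$, the sets $A_j$ have a common compactness point $\pi_1\in B(\pi_0,\varepsilon)$ with $H(\pi_1)>c$.

Put $e_z=d(\pi_1,p_z)-r_z\ge0$ and $\sigma=\inf_Ie_z$. By (1.3),
$$\sigma=\operatorname{dist}(\pi_1,\Omega)\le d(\pi_1,\pi_*)\le2\varepsilon,$$
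$$\operatorname{dist}(\pi_1,B(p_z,r_z-j\varepsilon))=e_z+j\varepsilon\qquad(z\in I_j).$$
In particular, $\operatorname{dist}(\pi_1,A_j)\ge\sigma+j\varepsilon$.

We claim that $Q_\eta=\{p_z\mid z\in I,\ e_z<\sigma+\eta\}$ is $3\varepsilon$-small for some $\eta\in(0,\varepsilon]$. Otherwise there are $z_n\in I$ such that $e_{z_n}\to\sigma$ and the points $p_{z_n}$ have mutual distances $>3\varepsilon$. We may assume that all $z_n$ lie in one class $I_j$. Choose $a_n\in B(p_{z_n},r_{z_n}-j\varepsilon)$ with $d(\pi_1,a_n)\to\sigma+j\varepsilon$. This is a minimizing sequence in $A_j$ with mutual distances $>\varepsilon$, contrary to the choice of $\pi_1$.

Fix such an $\eta$ and choose $\pi\in\Omega$ with $d(\pi,\pi_1)<\sigma+\eta$. Then $\pi\in B(\pi_0,4\varepsilon)\subset V$. Put $\delta=c-H(\pi)>0$. By (2.2), each $z\in M(\pi,u,\delta)$ lies in $I$ and satisfies $e_z<d(\pi_1,\pi)<\sigma+\eta$. So the projection of this slice lies in $Q_\eta$. □

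### 2.3 Existence of terminal points

We now obtain a version of Ekeland's principle on $G$ in which only $x$ is penalized.

**Theorem 2.6.** *Let $P$ have (K) and let $u_0\in X$. There is a residual set $R(u_0)\subset P$ such that, for all $\pi\in R(u_0)$ and $\delta_0>0$, the slice $M(\pi,u_0,\delta_0)$ contains a point that is terminal for $\pi$.*

*Proof.* It suffices to treat a fixed $\delta_0$ and then intersect the residual sets obtained for $\delta_0=1,\frac12,\frac13,\dots$

A *cell* is a triple $(V,u,\delta)$ with $V\subset P$ nonempty and open, $u\in X$ and $\delta>0$. It has *order $k$* if $\delta\le1/k$ and, for each $\pi\in V$, the slice $M(\pi,u,\delta)$ lies in $P\times B(u,1/k)$ and has a $1/k$-small projection to $P$. A cell $(V',u',\delta')$ *refines* $(V,u,\delta)$ if $V'\subset V$ and $M(\pi,u',\delta')\subset M(\pi,u,\delta)$ for all $\pi\in V'$.

*Step 1. Given a cell $(V,u,\delta)$, a nonempty open $V_0\subset V$ and $k\ge1$, there is a refinement of order $k$ with $V'\subset V_0$.*

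Take $\pi_0\in V_0$. Lemma 2.4 gives $u'$ and $\delta_1\le1/k$ with
$$M(\pi_0,u',\delta_1)\subset M(\pi_0,u,\delta/2)\cap[P\times B(u',1/k)].$$
By Lemma 2.3, all $\pi$ in some open neighborhood $V_1\subset V_0$ of $\pi_0$ satisfy
$$M(\pi,u',\delta_1/2)\subset M(\pi_0,u',\delta_1)\subset M(\pi_0,u,\delta/2)\subset M(\pi,u,\delta).$$
Lemma 2.5 gives $\pi_1\in V_1$ and $\delta_2\in(0,\delta_1]$ such that $M(\pi_1,u',\delta_2)$ has a $1/k$-small projection to $P$. By Lemma 2.3, this slice contains $M(\pi,u',\delta_2/2)$ for all $\pi$ in an open neighborhood $V'\subset V_1$ of $\pi_1$. The cell $(V',u',\delta_2/2)$ is as required.

*Step 2. The residual set.* We use the device familiar from the Banach–Mazur game [19]. Let $\mathcal C_0=\{(P,u_0,\delta_0/2)\}$. For each cell in $\mathcal C_{k-1}$, choose a maximal family of refinements of order $k$ with pairwise disjoint open sets. Let $\mathcal C_k$ consist of all these refinements.

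By Step 1 and induction, the open sets of $\mathcal C_k$ are pairwise disjoint and have a dense union $\Omega_k$. Hence $R=\bigcap_k\Omega_k$ is residual.

*Step 3. Convergence.* Let $\pi\in R$. For each $k\ge1$, exactly one cell $(V_k,u_k,\delta_k)\in\mathcal C_k$ has $\pi\in V_k$. By disjointness, each of these cells refines its predecessor. So the slices $M(\pi,u_k,\delta_k)$ decrease and lie in $M(\pi,u_0,\delta_0/2)$.

Pick $(p_k,x_k)\in M(\pi,u_k,\delta_k)$. By the definition of order, both coordinate sequences are totally bounded. A subsequence therefore converges to some $(p,x)\in G$, and $(p,x)\in M(\pi,u_0,\delta_0)$. Along this subsequence $u_k\to x$. Passing to the limit in
$$\mu(d(p_k,\pi))<h(\pi,u_k)+1/k$$
gives $\mu(d(p,\pi))\le h(\pi,x)$. So $(p,x)$ is terminal. □

## 3 Hölder stability via strict descent

### 3.1 Solvability and the distance to solutions

**Theorem 3.1.** *Let $P$ have (K). Let $U\subset X$ and $\rho\in(0,\infty]$, and let $D$ be thick in an open set $W\subset P$. Suppose that*
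$$\begin{gathered}\text{for all }\pi\in D\text{ and }(p,x)\in G\text{ with }x\in U\text{ and }0<d(p,\pi)<\rho,\\ \text{some }(p',x')\in G\text{ satisfies (2.1).}\end{gathered}\tag{3.1}$$
*Then, for all $\pi\in W$ and $u\in X$ with $h(\pi,u)<m(u):=\min\{\mu(\rho),\operatorname{dist}(u,X\setminus U)\}$, the set $S(\pi)$ is nonempty and*
$$\operatorname{dist}(u,S(\pi))=h(\pi,u)\le\mu(\operatorname{dist}(\pi,F(u))).\tag{3.2}$$

*Proof.* By definition, $h(\pi,u)$ is at most $\operatorname{dist}(u,S(\pi))$ and at most $\mu(\operatorname{dist}(\pi,F(u)))$. Fix $a$ with $h(\pi,u)<a<m(u)$. It remains to find $\xi\in S(\pi)$ with $d(\xi,u)\le a$.

The set $Z=\{z\in G\mid g_{\pi,u}(z)<a\}$ is nonempty. We claim that, for $(p,x)\in Z$ and $\eta>0$, there is $(p',x')\in Z$ with
$$\mu(d(p',\pi))<\eta,\qquad d(x',x)<\mu(d(p,\pi))+\eta.\tag{3.3}$$

Put $\tau=\mu(d(p,\pi))$ and decrease $\eta$ so that $\tau+d(x,u)+2\eta<a$. Since $D$ is thick, $D\cap R(x)$ is dense in $W$. Choose $\pi'$ in this set with
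$$\mu(d(\pi',\pi))<\eta,\qquad\mu(d(p,\pi'))<\tau+\eta/2.$$
By Theorem 2.6, some $(p',x')\in M(\pi',x,\eta/2)$ is terminal for $\pi'$. It satisfies
$$\mu(d(p',\pi'))+d(x',x)<\mu(d(p,\pi'))+\eta/2<\tau+\eta.$$
Hence $d(x',u)<a$ and $\mu(d(p',\pi'))<a$, so $x'\in U$ and $d(p',\pi')<\rho$. As the point is terminal, (3.1) forces $p'=\pi'$. This gives (3.3), and also $g_{\pi,u}(p',x')<\tau+d(x,u)+2\eta<a$. The claim is proved.

Applying the claim with $\eta=2^{-k}$, we obtain $(p_k,x_k)\in Z$ with
$$\mu(d(p_{k+1},\pi))<2^{-k},\qquad d(x_{k+1},x_k)<\mu(d(p_k,\pi))+2^{-k}.$$
Thus $p_k\to\pi$, and $x_k$ converges to some $\xi$ with $d(\xi,u)\le a$. Since $G$ is closed, $\xi\in S(\pi)$. □

In particular, the segment restriction in [15, Theorem 5.1] can be dropped once descent is available for neighboring targets.

**Corollary 3.2.** *Let $P$ have (K), let $q,\lambda,\varepsilon,\delta>0$ and $(\bar p,\bar x)\in P\times X$. Let $(p_0,x_0)\in G$ and $\pi_0\in P$ satisfy*
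$$p_0,\pi_0\in B(\bar p,\delta/3),\qquad d(x_0,\bar x)+\lambda^{-1}d(p_0,\pi_0)^q\le\varepsilon.$$
*If (1.2) holds for the targets $\pi$ in some neighborhood of $\pi_0$, then $S(\pi_0)$ meets $B(x_0,\lambda^{-1}d(p_0,\pi_0)^q)$.*

*Proof.* Let $\mu(t)=t^q/\lambda$. We may assume $p_0\ne\pi_0$. Descent at $(p_0,x_0)$ gives $h(\pi_0,x_0)<\mu(\rho)$ for some $\rho<d(p_0,\pi_0)\le2\delta/3$. Take $U=B(\bar x,\varepsilon)$ and a small open neighborhood $W=D\subset B(\pi_0,2\delta/3-\rho)$ of $\pi_0$. Then (3.1) holds and $m(x_0)=\mu(\rho)$. Hence $\operatorname{dist}(x_0,S(\pi_0))<\mu(d(p_0,\pi_0))$. □

### 3.2 The Aubin property

Let $(\bar p,\bar x)\in G$ and $q,\lambda>0$. Recall that $f_\pi(x)=\operatorname{dist}(\pi,F(x))$. Each of the following conditions is required to hold for some $\varepsilon,\delta>0$.

- **(C1)** If $x\in B(\bar x,\varepsilon)$, $\pi\in B(\bar p,\delta)$ and $0<f_\pi(x)<\delta$, then some $x'$ satisfies $f_\pi(x')^q+\lambda d(x',x)<f_\pi(x)^q$.
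- **(C2)** The strict descent condition (1.2) holds.
- **(C3)** Condition (1.2) holds for the targets in some thick subset of $B^\circ(\bar p,\delta)$.

Let $L_*$ be the infimum of the ranks of the Aubin property $[q]$ at $(\bar p,\bar x)$. We use $1/0=\infty$, $1/\infty=0$ and $\sup\emptyset=0$.

**Theorem 3.3.** *Let $P$ have (K). Then, at $(\bar p,\bar x)$,*
$$\text{Aubin }[q]\text{ with a rank }L<\tfrac1\lambda\ \Rightarrow\ \text{(C1)}\ \Rightarrow\ \text{(C2)}\ \Rightarrow\ \text{(C3)}\ \Rightarrow\ \text{Aubin }[q]\text{ with every rank }L>\tfrac1\lambda .$$
*Hence each of the three conditions holds for some $\lambda>0$ if and only if $S$ has the Aubin property $[q]$. In each case, the supremum of these $\lambda$ equals $1/L_*$.*

*Proof.* Assume the Aubin property with constants $L<1/\lambda$, $\varepsilon$ and $2\delta$. Let $x,\pi$ be as in (C1). Choose $p\in F(x)$ with $d(p,\pi)<\delta$ and $\lambda Ld(p,\pi)^q<f_\pi(x)^q$. Any $x'\in S(\pi)\cap B(x,Ld(p,\pi)^q)$ then verifies (C1).

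Assume (C1). Let $(p,x)$ and $\pi$ be as in (1.2), with $\delta/3$ in place of $\delta$. If $f_\pi(x)=0$, take $(p',x')=(\pi,x)\in G$. Otherwise $0<f_\pi(x)\le d(p,\pi)<\delta$. Take $x'$ from (C1) and $p'\in F(x')$ with $d(p',\pi)$ close enough to $f_\pi(x')$. This proves (C2).

Baire's theorem gives (C2) ⇒ (C3).

Assume (C3). Theorem 3.1 applies with $\mu(t)=t^q/\lambda$, $U=B(\bar x,\varepsilon)$, $W=B^\circ(\bar p,\delta/2)$ and $\rho=\delta/2$. Choose $\delta'>0$ with $2\delta'<\rho$ and $\mu(2\delta')<\varepsilon/2$. For $p,\pi\in B(\bar p,\delta')$ and $x\in S(p)\cap B(\bar x,\varepsilon/2)$ we have $h(\pi,x)\le\mu(d(p,\pi))<m(x)$. Therefore
$$\operatorname{dist}(x,S(\pi))\le\lambda^{-1}d(p,\pi)^q,\tag{3.4}$$
and every $L>1/\lambda$ is a rank. □

### 3.3 Slopes and descent procedures

The functions $f_\pi$ in (C1) need not be l.s.c. So the known slope formula for the modulus (see [13]) holds under (K) without passing to l.s.c. envelopes. Write
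$$|\nabla f|(x)=\limsup_{x'\to x,\ x'\ne x}\frac{(f(x)-f(x'))^+}{d(x',x)},$$
with value $0$ at isolated points.

**Corollary 3.4.** *Let $P$ have (K) and let $q=1$. Then*
$$\frac1{L_*}=\lim_{\delta\downarrow0}\ \inf\{|\nabla f_\pi|(x)\mid x\in B(\bar x,\delta),\ \pi\in B(\bar p,\delta),\ 0<f_\pi(x)<\delta\}.$$

*Proof.* If $\lambda>0$ is smaller than the right-hand side, then (C1) holds, and so $\lambda\le1/L_*$.

Conversely, let $L$ be a rank, let $\delta$ be small, and let $x,\pi$ be as in the formula. Put $r=f_\pi(x)$. For small $t>0$, choose $p\in F(x)$ with $d(p,\pi)<r+t^2$. By (1.3), some $p'\in B(p,t)$ has $d(p',\pi)<r-t+t^2$. The Aubin property gives $x'\in S(p')$ with $d(x',x)\le Lt$, and then $f_\pi(x)-f_\pi(x')>t-t^2$. Hence $|\nabla f_\pi|(x)\ge1/L$. □

Next let $\mu(t)=t^q/\lambda$ and $\gamma\in(0,1)$, and fix a target $\pi$.

**Procedure.** Given $(p_k,x_k)\in G$, put $\tau_k=\mu(d(p_k,\pi))$ and choose $(p_{k+1},x_{k+1})\in G$ with
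$$\tau_{k+1}+d(x_{k+1},x_k)\le(1-\gamma)\tau_k+\gamma h(\pi,x_k).$$

Such a step realizes at least the fraction $\gamma$ of the best possible gain. It always exists, since at a terminal point one may stay. The mere availability of strict descent now forces a linear rate.

**Corollary 3.5.** *Let $P$ have (K), and let (C3) hold with a constant $\lambda_0>\lambda$. Put $\theta=1-\gamma(1-\lambda/\lambda_0)$. If $(p_0,x_0)\in G$ and $\pi$ are close enough to $(\bar p,\bar x)$ and $\bar p$, then every sequence of the procedure satisfies $\tau_{k+1}\le\theta\tau_k$. Moreover, $x_k\to\xi\in S(\pi)$ and $d(x_k,\xi)\le\theta^k\tau_0$.*

*Proof.* We have $\tau_{k+1}+d(x_{k+1},x_k)\le\tau_k$. So $d(p_k,\pi)\le d(p_0,\pi)$ and $d(x_n,x_k)\le\tau_k$ for $n\ge k$. All iterates therefore stay in the region where (3.4) holds with $\lambda_0$. This yields
$$h(\pi,x_k)\le\operatorname{dist}(x_k,S(\pi))\le(\lambda/\lambda_0)\tau_k,$$
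and hence $\tau_{k+1}\le\theta\tau_k$. Completeness of $X$ and closedness of $G$ give the rest. □

## 4 The admissible parameter spaces

### 4.1 Necessity of (K) for solvability

We need a version of Konjagin's construction [16, 3] that treats a whole half-space of targets.

**Lemma 4.1.** *Let $P$ be a Banach space that is not reflexive or whose norm is not Kadec–Klee. Then there are $\varphi\in P^*$ with $\|\varphi\|=1$ and a Lipschitz function $w:P\to[0,1]$ with the following property. Whenever $s\in\mathbb R$ and $\varphi(\pi)\ge s+1$, the set*
$$A_s=\{p\mid\varphi(p)+w(p)\le s\}$$
*contains no nearest point to $\pi$.*

*Proof.* If $P$ is not reflexive, James' theorem gives a unit functional $\varphi$ that does not attain its norm. Take $w=0$. A nearest point $p$ would satisfy $0<\|\pi-p\|=\varphi(\pi)-s\le\varphi(\pi-p)$, which is impossible.

Now let $P$ be reflexive and not Kadec–Klee. There are unit vectors $z_n,z$ and $c>0$ with $z_n\rightharpoonup z$ and $\|z_n-z\|\ge2c$. Choose unit functionals $\varphi$ and $y_n$ with $\varphi(z)=1$ and $y_n(z_n-z)\ge2c$. Passing to a subsequence, let $y_n\rightharpoonup y$. The functionals $\ell_n=(y_n-y)/c$ are uniformly bounded and tend to $0$ pointwise. From
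$$c\,\ell_n(z_n)=y_n(z_n-z)-y(z_n-z)+(y_n-y)(z)$$
we get $\liminf\ell_n(z_n)\ge2$. Define
$$w(p)=\min\Big\{1,\ \inf_n\max\{1/n,\ 1+\ell_n(p)\}\Big\}.$$
This function is Lipschitz. It is positive everywhere, because the terms under the infimum are positive and tend to $1$.

Let $t=\varphi(\pi)-s\ge1$. Every $p\in A_s$ has $\varphi(p)<s$, hence $\|\pi-p\|>t$. For large $n$, put
$$t_n=\frac{t+1/n}{\varphi(z_n)},\qquad p_n=\pi-t_nz_n.$$
Then $t_n\to t$, $\varphi(p_n)=s-1/n$ and $\limsup\ell_n(p_n)\le-2$. So $w(p_n)\le1/n$ and $p_n\in A_s$ for large $n$. Thus $\operatorname{dist}(\pi,A_s)=t$, and this distance is not attained. □

**Theorem 4.2.** *Let $P$ be a Banach space or a separable complete length space, and fix $\mu$. The following are equivalent.*

*(a) $P$ has (K).*

*(b) For all $X,F,U,\rho,W,D$, condition (3.1) implies the conclusion of Theorem 3.1.*

*(c) This implication holds whenever $X=U$ is a single point, $\rho=\infty$ and $D=W$.*

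*(d) For every nonempty closed $A\subset P$, the points having a nearest point in $A$ are dense in $P$.*

*For Banach spaces, these statements hold exactly when $P$ is reflexive with Kadec–Klee norm.*

*Proof.* Theorem 3.1 is (a) ⇒ (b), and (b) ⇒ (c) is trivial.

(c) ⇒ (d). Suppose that no point of a nonempty open set $W$ has a nearest point in $A$. Put $X=\{u\}$ and $F(u)=A$. Then (3.1) holds, and (c) gives $W\subset A$. But points of $A$ are their own nearest points.

(d) ⇒ (a) for Banach spaces. By Lemma 4.1, (d) forces $P$ to be reflexive and Kadec–Klee. Lemma 2.2 then gives (a). These two steps, which amount to the Lau–Konjagin theorem, also prove the last assertion.

(d) ⇒ (a) for separable $P$. Suppose that (K) fails. By Lemma 2.1 and Baire's theorem, there are $A\neq\emptyset$, $\varepsilon>0$ and a nonempty open set $W$ disjoint from $O_{5\varepsilon}(A)$. Let $(b_m)_{m\ge1}$ be dense in $P$, and put
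$$w(p)=\sum_m2^{-m}(\varepsilon-d(p,b_m))^+,\qquad A'=\{p\mid\operatorname{dist}(p,A)+w(p)\le\varepsilon\}.$$
The function $w$ is continuous with $0<w\le\varepsilon$. So $A'$ is closed and contains $A$.

Let $\pi\in W$ and $r=\operatorname{dist}(\pi,A)$. Each $p\in A'$ has $\operatorname{dist}(p,A)<\varepsilon$, hence $d(\pi,p)>r-\varepsilon$.

On the other hand, there is a minimizing sequence $a_n\in A$ for $\pi$ with mutual distances $>5\varepsilon$. In particular, $r>\varepsilon$. Each ball $B(b_m,\varepsilon)$ meets at most one of the balls $B(a_n,\varepsilon)$. Therefore $w_n:=\sup_{B(a_n,\varepsilon)}w$ tends to $0$. Since $B(a_n,\varepsilon-w_n)\subset A'$, (1.3) gives
$$\operatorname{dist}(\pi,A')\le d(\pi,a_n)-\varepsilon+w_n\to r-\varepsilon.$$
So no point of $W$ has a nearest point in $A'$, and (d) fails. □

### 4.2 The local criterion in Banach spaces

Theorem 4.2 allows targets at a positive distance from the range of $F$. We now consider only the local statement. Call $P$ *$q$-admissible* if, for every complete $X$, every closed $F$ and every $(\bar p,\bar x)\in G$, condition (1.2) with some $\lambda,\varepsilon,\delta>0$ implies the Aubin property $[q]$ at $(\bar p,\bar x)$ with some rank.

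**Theorem 4.3.** *Let $P$ be a Banach space.*

*(i) For $0<q<1$, $P$ is $q$-admissible if and only if it is reflexive with Kadec–Klee norm. Otherwise there is a counterexample with $X=\mathbb R$.*

*(ii) For any $q>0$, $P$ is $q$-admissible under some equivalent norm if and only if it is reflexive.*

*Proof.* (i) Sufficiency follows from Lemma 2.2 and Theorem 3.3. For necessity, take $\varphi$, $w$ and $A_s$ from Lemma 4.1. Let $\kappa\ge2$ be a Lipschitz constant of $\psi=\varphi+w$.

For $p\in A_s$ and $\pi\ne p$, at least one of the following holds:
$$\text{some }p'\in A_s\text{ has }\|p'-\pi\|<\|p-\pi\|,\qquad\text{or}\qquad\psi(\pi)-s\le\kappa\|p-\pi\|^q.\tag{4.1}$$
Indeed, the first alternative holds if $\varphi(\pi)\ge s+1$. Otherwise
$$\psi(\pi)-s\le\min\{2,\kappa\|p-\pi\|\}\le\kappa\|p-\pi\|^q.$$

For $k\ge1$, put $a_k=4^{-k}$, $\sigma_k=a_k/k$ and $r_k=\sigma_k^{1/q}$. Define $F:\mathbb R\rightrightarrows P$ by
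$$F(a_k+\sigma_ks)=r_kA_s\quad(0\le s<k),\qquad F(2a_k)=F(0)=P,$$
with empty values elsewhere. Since $\psi$ is continuous and $F(2a_k)=P$, the graph is closed over each interval $[a_k,2a_k]$. These intervals are disjoint and accumulate only at $0$, where $F(0)=P$. So $F$ is closed.

*Strict descent holds everywhere with $\lambda=1/(2\kappa)$.* Let $p\in F(x)$ and $\pi\ne p$. If $F(x)=P$, take $(p',x')=(\pi,x)$. Otherwise $x=a_k+\sigma_ks$ with $0\le s<k$, and we apply (4.1) to $p/r_k$ and $\pi/r_k$. The first alternative gives descent with $x'=x$. Under the second, put
$$s'=\min\{k,\max\{s,\psi(\pi/r_k)\}\},\qquad x'=a_k+\sigma_ks'.$$
Then $\pi\in F(x')$ and
$$|x'-x|\le\sigma_k\kappa\|p-\pi\|^q/r_k^q=\kappa\|p-\pi\|^q.$$
So $(\pi,x')$ is a descent step.

*The Aubin property $[q]$ fails at $(0,0)$.* Choose $e$ with $\varphi(e)=1$, and put $p_k=-r_ke$ and $\pi_k=kr_ke$. Both sequences tend to $0$. Since $\psi(-e)\le0$, we have $a_k\in S(p_k)$. Since $\psi(ke)\ge k$, the set $S(\pi_k)$ misses $[a_k,2a_k)$. It also misses $(a_k/2,a_k)$, where $F$ is empty. Hence $\operatorname{dist}(a_k,S(\pi_k))\ge a_k/2$, and
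$$\frac{\operatorname{dist}(a_k,S(\pi_k))}{\|p_k-\pi_k\|^q}\ge\frac{k}{2(k+1)^q\|e\|^q}\to\infty.$$

(ii) Every reflexive space has an equivalent locally uniformly convex norm [20], and such a norm is Kadec–Klee. So Theorem 3.3 applies.

If $P$ is not reflexive, fix any equivalent norm and a functional $\varphi$ that does not attain the corresponding dual norm. The constant mapping $F\equiv\{\varphi\le0\}$ satisfies (1.2) at $(0,0)$. Indeed, take $x'=x$, and take $p'=\pi$ if $\varphi(\pi)\le0$; otherwise use that $\pi$ has no nearest point in this half-space. But $S(\pi)=\emptyset$ whenever $\varphi(\pi)>0$. □

**Comment.** For $q\ge1$ we do not determine which non-Kadec–Klee norms on reflexive spaces are $q$-admissible. Already for constant $F$, this asks whether nearest points to exterior points are dense in the boundary of every closed set. That can happen without the Kadec–Klee property [3].

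### 4.3 Further examples

**Example 1 (calmness).** A single target is never enough in infinite dimensions. Let $P$ be an infinite dimensional Banach space and $q>0$. Choose unit vectors $e_n$ with mutual distances $\ge1/2$, and put
$$F(x)=\{|x|^{2/q}(1+1/n)e_n\mid n\ge1\},\qquad x\in\mathbb R.$$
The graph is closed. Passing from $n$ to $n+1$ with $x'=x$ verifies (1.2) for the fixed target $\pi=0$ and every $\lambda$. However, $S(0)=\{0\}$, while $\|p\|^q\le2^qx^2$ for $p\in F(x)$. So no estimate $\operatorname{dist}(x,S(0))\le L\|p\|^q$ holds on $G$ near $(0,0)$. That is, $S$ is not calm $[q]$ there.

**Example 2 (a linear operator).** Without (K), Corollary 3.4 can fail even when all finite residuals are attained. Let $P=c_0$, $X=C[\frac13,\frac12]$ and $(Tp)(t)=\sum_{n\ge0}p_nt^n$. The operator $T$ is bounded and injective. Put
$$N=\{p\mid(Tp)(\tfrac12)=0\},\qquad G=\{(p,Tp)\mid p\in N\}.$$
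Then $F$ is a closed linear operator whose range is the hyperplane $N$. So $S$ has the Aubin property nowhere.

Let $p\in N$, $\pi\ne p$ and $\lambda>0$. Suppose that $v=0$ minimizes $\|p+v-\pi\|+\lambda\|Tv\|$ on $N$. The annihilator of $N$ lies in the range of $T^*$. So the convex sum rule gives a unit functional $y\in\ell_1$ that norms $p-\pi$ and has the form $y_n=\int t^n\,d\nu$ for a signed measure $\nu$ on $[\frac13,\frac12]$. Norm attaining functionals on $c_0$ have finite support. Thus $\int t^n\,d\nu=0$ for all large $n$, and Weierstrass' theorem gives $\nu=0$, a contradiction.

Hence some $v\in N$ gives strict descent. By convexity, so does $sv$ for all $s\in(0,1]$. As $\lambda$ was arbitrary, $|\nabla f_\pi|(x)=\infty$ whenever $0<f_\pi(x)<\infty$.
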